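# Low-Rank Solutions of Quadratic Systems and Coranks of Semidefinite Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok showed that a solvable system of $k$ linear equations in the inner products of $n$ vectors has a solution in dimension about $\sqrt{2k}$. We replace the count of equations by a corank. Let $L$ be a proper subspace of the real symmetric $n\times n$ matrices which contains the matrices of the equations and a positive definite matrix. We prove that if $d\ge1$ and every nonzero positive semidefinite matrix in $L$ has corank at most $d$, then the system, if solvable, is solvable in $\mathbb R^d$. The bound is exact for generic $k$-tuples, $2\le k<n(n+1)/2$, whose span $L$ contains a positive definite matrix. The Barvinok–Pataki bound and Barvinok's later refinement follow by general position. For $n\ge d+2$ we also characterize the vectorial quadratic maps under which the image of the unit sphere of $\mathbb R^{n\times d}$ is stably convex. The proof uses convex programs indexed by lines and planes, and characteristic classes.

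## 1. Introduction. Main Results

Many problems of distance geometry ask for vectors $v_1,\dots,v_n$ whose inner products satisfy given linear conditions. When the dimension is unrestricted, such a problem is convex. We ask how far the dimension can be lowered without losing solvability.

**(1.1) Vectorial Quadratic Equations.** We use the terminology of [2]. Let $W_n$ be the space of real symmetric $n\times n$ matrices, and let $\mathbb R^{n\times d}$ be the Euclidean space of $n$-tuples $v=(v_1,\dots,v_n)$ of vectors in $\mathbb R^d$. A matrix $Q=(q_{ij})\in W_n$ defines the *vectorial quadratic form* $q(v)=\sum_{i,j}q_{ij}\langle v_i,v_j\rangle$. Matrices $Q_1,\dots,Q_k$ and numbers $a_1,\dots,a_k$ give a system

$$q_i(v)=a_i,\qquad i=1,\dots,k. \tag{1.1.1}$$

We call it *solvable* if it has a solution in some dimension.

The main theorem of Barvinok [2], found also by Pataki [13], says that a solvable system has a solution in dimension $d$ whenever

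$$k<\binom{d+2}{2}. \tag{1.1.2}$$

Barvinok [3] later allowed equality in (1.1.2) when $n\ge d+2$ and the set of Gram matrices of solutions is bounded. Closely related results go back to Bohnenblust and to Friedland and Loewy [7]; see Poon [14]. Im and Wolkowicz [11] lowered the bound by means of the singularity degree, which gives a gain when no solution has a positive definite Gram matrix.

As a function of $k$ alone, the bound is sharp. For given matrices $Q_i$ it can be far too large. We show that the following quantity governs the dimension.

**(1.2) Definition.** For a subspace $L\subset W_n$ containing a positive definite matrix, put

$$\kappa(L)=\max\{\dim\ker Y:\ Y\in L,\ Y\ne0,\ Y\text{ is positive semidefinite}\}.$$

Our main result places no explicit restriction on the number of equations.

**(1.3) Theorem.** *Let $L\ne W_n$ be a subspace of $W_n$ which contains $Q_1,\dots,Q_k$ and a positive definite matrix. If the system (1.1.1) is solvable, then it has a solution in dimension*

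$$d=\max\{1,\kappa(L)\}.$$

The exclusion of $W_n$ is necessary: $\kappa(W_n)=n-1$, while $n$ orthonormal vectors need $n$ dimensions. The bound $\kappa(L)+1$ follows quickly from duality, as we explain in Section 2. The work lies in removing the extra dimension, and this yields the exact answer in general position.

**(1.4) Theorem.** *Let $2\le k<n(n+1)/2$. For all tuples $(Q_1,\dots,Q_k)$ outside a proper algebraic subset of $(W_n)^k$ the following holds. If their span $L$ contains a positive definite matrix, then $\kappa(L)$ is the least $d$ such that every solvable system (1.1.1) with these matrices has a solution in dimension $d$.*

Theorem 1.3 implies both counting bounds of [2] and [3], for arbitrary matrices; see (4.3). For $n\ge d+2$ it gives dimension $d$ on nonempty open sets of tuples with as many as $nd-\binom d2$ independent equations. This is the largest number possible (Example 4.4), whereas the counting bounds stop at $\binom{d+2}2$.

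A corank condition already appears in [2, Lemma 2.8]. It is imposed on a translate $F+L$, where $F$ is the objective of a semidefinite program. Example 4.5 shows that Theorem 1.3 applies in cases where no suitable $F$ exists.

We turn to convexity. Let $\mathbf S$ be the unit sphere of $\mathbb R^{n\times d}$ and let $\mathbf q=(q_1,\dots,q_k)$. We say that $\mathbf q(\mathbf S)$ is *stably convex* if it is convex and stays convex under all sufficiently small perturbations of $Q_1,\dots,Q_k$ in $W_n$.

**(1.5) Theorem.** *Let $d\ge1$ and $n\ge d+2$. The set $\mathbf q(\mathbf S)\subset\mathbb R^k$ is stably convex if and only if at least one of the following holds:*

(i) $k<\binom{d+2}2$;

(ii) *for every nonzero $z\in\mathbb R^k$, the largest eigenvalue of $\sum z_iQ_i$ has multiplicity at most $d$.*

The sufficiency of (i) is known from [3]. The closest earlier work on (ii) concerns $d=1$. Gutkin, Jonckheere and Karow [10] derived convexity of the joint numerical range from simplicity of the largest eigenvalue and related this condition to stability; see also [6]. Thus the case $d=1$ of Theorems 1.3 and 1.5 is essentially theirs. Our contribution is the case $d\ge2$.

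Here is a symmetric consequence of the main theorem.

**(1.6) Corollary.** *Let the space of traceless matrices in $W_n$ be the orthogonal sum of nonzero subspaces $V$ and $V'$, with respect to the trace inner product. Then there are nonzero $A\in V$ and $B\in V'$ whose largest eigenvalues have multiplicities adding up to at least $n$.*

*Proof.* Put $L=\mathbb RI+V$. Then $d=\kappa(L)$ is the greatest multiplicity of the largest eigenvalue of a nonzero $A\in V$, and $1\le d<n$. Apply Theorem 1.3 to a basis of $L$, with the right-hand sides given by $n$ orthonormal vectors. The resulting Gram matrix has rank at most $d$ and equals $I-B$ with $B\in V'$. Hence $1$ is the largest eigenvalue of $B$, with multiplicity at least $n-d$. □

## 2. The Idea of the Proof. A Family of Convex Programs

We give $W_n$ the inner product $\langle A,B\rangle=\operatorname{Tr}AB$ and write $A\ge0$ for positive semidefiniteness. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For a subspace $U\subset\mathbb R^n$, let $A_U$ be the compression of $A$ to $U$, that is, the self-adjoint operator representing the restricted quadratic form. If $U$ has codimension $j$, Cauchy's interlacing theorem gives

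$$\lambda_i(A)\ge\lambda_i(A_U)\ge\lambda_{i+j}(A).$$

The Gram matrices of $n$-tuples in $\mathbb R^d$ are the matrices $X\ge0$ of rank at most $d$, and $q_i(v)=\langle Q_i,X\rangle$. So it suffices to prove the following statement.

**(2.1) Reformulation of Theorem 1.3.** *Let $L\ne W_n$ contain a positive definite matrix and let $d\ge\max\{1,\kappa(L)\}$. For every $X_0\ge0$, the set*

$$\mathcal X=\{X\ge0:\ X-X_0\in L^\perp\}$$

*contains a matrix of rank at most $d$.*

Suppose that $X_0$ is positive definite and maximize $\langle Xu,u\rangle$ over $\mathcal X$, where $u\ne0$. This is akin to stretching a framework, as in [4]. Semidefinite duality provides $Y\in L$ with $Y-uu^t\ge0$ and $(Y-uu^t)X=0$. Since $\operatorname{rank}Y\ge n-d$, we get $\operatorname{rank}X\le d+1$.

To gain the last dimension, we let the objective vary over all lines, and then over all planes, of $\mathbb R^n$. If (2.1) fails, the optimality conditions produce continuous families of quadratic forms with tightly constrained signatures. Section 3 gives topological obstructions to such families, and Section 4 completes the proofs.

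**(2.2) Definition.** Let $d,e\ge1$ and $d+e=n-1$. Let $L$ contain a positive definite matrix and let $X_0$ be positive definite. Define $\mathcal X$ as in (2.1) and put

$$\mathcal Y=\{Y\in L:\ Y\ge0,\ \langle Y,X_0\rangle=1\}.$$

We call $(L,X_0)$ a *$(d,e)$-pair* if all matrices in $\mathcal X$ have rank at least $d+1$ and all matrices in $\mathcal Y$ have rank at least $e+1$.

Both sets are convex and contain positive definite matrices. Both are compact, because on each of them the inner product with some positive definite matrix is constant.

**(2.3) Lemma.** (a) *If (2.1) fails, then $e=n-1-d\ge1$ and a $(d,e)$-pair exists.*

(b) *If a $(d,e)$-pair exists, then so does an $(e,d)$-pair.*

(c) *If a $(d,e)$-pair exists, then there is one with $I\in L$.*

*Proof.* (a) Let (2.1) fail for $X_0$. Suppose that for every $\varepsilon>0$ the set belonging to $X_0+\varepsilon I$ contains a matrix of rank at most $d$. As $\varepsilon\to0$, these matrices have bounded inner products with a positive definite element of $L$. They therefore have a limit point, which lies in $\mathcal X$ and has rank at most $d$. This is a contradiction, so we may assume that $X_0$ is positive definite.

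Since $L^\perp\ne0$, some line through $X_0$ lies in $X_0+L^\perp$. It leaves $\mathcal X$ at a singular matrix, so $n-1\ge d+1$. All matrices in $\mathcal Y$ have rank at least $n-\kappa(L)\ge e+1$.

(b) Choose a positive definite $Y_0\in\mathcal Y$ and put $L'=\mathbb RX_0+L^\perp$. Then $(L')^\perp=\{Y\in L:\langle Y,X_0\rangle=0\}$. Also $\langle sX_0+B,Y_0\rangle=s$ for $B\in L^\perp$. Hence passing to $(L',Y_0)$ interchanges $\mathcal X$ and $\mathcal Y$.

(c) Apply $Y\mapsto Y_0^{-1/2}YY_0^{-1/2}$ to $L$ and $X\mapsto Y_0^{1/2}XY_0^{1/2}$ to $\mathcal X$. Ranks and the products $\langle X,Y\rangle$ are unchanged. □

Let $G_j$ be the Grassmannian of $j$-dimensional subspaces of $\mathbb R^n$. A *field of type $(a,b)$ over $G_j$* is a continuous family of self-adjoint operators $T(P)$ on $P^\perp$, $P\in G_j$, each with at least $a$ positive and at least $b$ negative eigenvalues.

The next lemma is the goal of this section.

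**(2.4) Lemma.** *Let $(L,X_0)$ be a $(d,e)$-pair and let $1\le j\le\min\{d,e\}$. There are $\eta>0$ and a continuous map $Y:G_j\to L$ such that $\lambda_{e+1}(Y(P))\ge\eta$ for all $P$, and*

$$T(P)=Y(P)_{P^\perp}-\tfrac{\eta}{2}I$$

*is a field of type $(e+1-j,\ d+1-j)$.*

*Proof.* By compactness there is $\eta>0$ with $\lambda_{d+1}\ge\eta$ on $\mathcal X$ and $\lambda_{e+1}\ge\eta$ on $\mathcal Y$. Put $\mu=\eta^2/4$. For $P\in G_j$ consider the program

$$\text{maximize }\ \log\det X_P+\mu\log\det X\quad\text{over positive definite }X\in\mathcal X. \tag{2.4.1}$$

The second term is the usual logarithmic barrier, and it makes the objective strictly concave. The first term is bounded above uniformly in $P$ and $X$, and the objective at $X_0$ is bounded below uniformly in $P$. We may therefore restrict all these programs to one compact set $\{X\in\mathcal X:\det X\ge\delta\}$ with $\delta>0$. Consequently the maximizer $X(P)$ exists, is unique, and depends continuously on $P$.

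The gradient at the maximizer is

$$Y(P)=\big((X(P)_P)^{-1}\oplus0\big)+\mu X(P)^{-1},$$

where the direct sum refers to $P\oplus P^\perp$. It is orthogonal to $L^\perp$, so it lies in $L$. It is positive definite, and

$$\langle Y(P),X_0\rangle=\langle Y(P),X(P)\rangle=j+\mu n\ge1.$$

Thus $Y(P)/(j+\mu n)\in\mathcal Y$, and $\lambda_{e+1}(Y(P))\ge\eta$. Interlacing gives

$$\lambda_{e+1-j}\big(Y(P)_{P^\perp}\big)\ge\eta.$$

On the other hand, $Y(P)_{P^\perp}=\mu\,(X(P)^{-1})_{P^\perp}$ and $e+1\le n-j$. By interlacing again,

$$\lambda_{e+1}\big(Y(P)_{P^\perp}\big)\le\mu\,\lambda_{e+1}\big(X(P)^{-1}\big)=\frac{\mu}{\lambda_{d+1}(X(P))}\le\frac\eta4 .$$

So $T(P)$ has at least $e+1-j$ positive eigenvalues and at least $n-j-e=d+1-j$ negative ones. □

## 3. Fields of Quadratic Forms over Grassmannians

We write $\gamma$ for the tautological bundle over $G_j$ and $\gamma^\perp$ for its orthogonal complement. For characteristic classes we refer to [12]. Two of the ideas below have precedents. Friedland, Robbin and Sylvester [8] used gaps between eigenvalues to split bundles. Glover, Homer and Stong [9] studied splittings over projective spaces by factoring the total characteristic class. Our first proposition is standard in that subject.

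**(3.1) Proposition.** *Let $d,e\ge1$ and $d+e=n-1$. If there is a field of type $(e,d)$ over $G_1=\mathbb{RP}^{n-1}$, then $n$ is even. Moreover, its negative spectral subspaces form a bundle $E_-$ with $w_d(E_-)=x^d$, where $x$ generates $H^1(\mathbb{RP}^{n-1};\mathbb F_2)$.*

*Proof.* The operators are invertible, so $\gamma^\perp=E_+\oplus E_-$, with summands of ranks $e$ and $d$. From $w(\gamma^\perp)=(1+x)^{-1}$ we obtain $w_e(E_+)w_d(E_-)=x^{n-1}\ne0$. Hence $w_d(E_-)=x^d$.

Pulling back to $S^{n-1}$ splits the tangent bundle of the sphere. Since $n\ge3$, the summands are orientable. Their Euler classes vanish, having degrees strictly between $0$ and $n-1$. So $S^{n-1}$ has Euler characteristic zero, and $n$ is even. □

For even $n$ we need an arithmetic fact. Here $1$ counts as a power of every prime.

**(3.2) Lemma.** *Let $\zeta_1,\dots,\zeta_r$ be roots of unity such that $\prod(1+\zeta_it)$ has rational coefficients. Let $b\in\{1,2\}$. Then $f_b(t)=\prod(1+\zeta_i^bt^b)$ has integer coefficients. If $\ell$ is a prime and*

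$$f_b(t)\equiv(1+t^b)^r\pmod{\ell,\ t^{r+1}},$$

*then the order of every $\zeta_i^b$ is a power of $\ell$.*

*Proof.* The coefficients of $f_b$ are rational and are algebraic integers, so they are integers.

We claim that the congruence holds without truncation. For $b=1$, both sides have degree $r$. For $b=2$, note that the multiset $\{\zeta_i\}$ is closed under conjugation, hence under inversion, and that $\prod\zeta_i=\pm1$. Therefore $t^{2r}f_2(1/t)=f_2(t)$. The polynomial $(1+t^2)^r$ has the same symmetry, so agreement in degrees up to $r$ implies agreement in all degrees.

It follows that $\prod(y-\zeta_i^b)\equiv(y-1)^r\pmod\ell$. If $\zeta_i^b$ has order $m>1$, the cyclotomic polynomial $\Phi_m$ divides the left side in $\mathbb Z[y]$. Its reduction is then a positive power of $y-1$, so $\ell$ divides $\Phi_m(1)$. But $\Phi_m(1)$ equals $p$ if $m$ is a power of a prime $p$, and equals $1$ otherwise. □

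We now come to the main obstruction. One eigenvalue is allowed to change sign, so the field need not split $\gamma^\perp$. We obtain a splitting after modifying the base in a way that cohomology cannot detect once $2$ is inverted.

**(3.3) Proposition.** *Let $\alpha,\beta\ge1$ and $n=2\alpha+2\beta+2$. There is no field of type $(2\beta,\,2\alpha-1)$ over $G_2$.*

*Proof.* Put $h=\alpha+\beta$, so that $\gamma^\perp$ has rank $2h$. Let $R$ be $\mathbb Z[1/2]$, $\mathbb F_3$ or $\mathbb F_5$. We use the standard description

$$H^*(G_2;R)=R[t]/(t^{h+1}),\qquad t=p_1(\gamma). \tag{3.3.1}$$

To recall it, the oriented double cover of $G_2$ is a smooth complex quadric of complex dimension $2h$. Its cohomology over $R$ has a basis consisting of $1,y,\dots,y^{2h}$, where $y$ is the Euler class of $\gamma$, together with the Euler class of $\gamma^\perp$. The deck transformation changes the sign of both Euler classes. The invariant part is spanned by the powers of $t=y^2$.

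Suppose that a field $T$ exists. Its type persists under small uniform perturbations. Approximate $0\oplus T(P)$ by a symmetric matrix depending polynomially on the orthogonal projection onto $P$, and compress to $P^\perp$. This allows us to assume that $T$ is semialgebraic.

*Step 1. Modifying the base.* The only eigenvalue of undetermined sign is $s(P)=\lambda_{2\beta+1}(T(P))$. Let $V_+(P)$ be the positive spectral subspace of $T(P)$ and let $V_0(P)$ be its kernel. Fix a line $\Lambda_0$ in an auxiliary plane $\mathbb R^2$. Let $\widetilde G$ consist of the pairs $(P,U)$, with $U\subset P^\perp\oplus\mathbb R^2$, such that

$$U=\begin{cases}
V_+(P)&\text{if }s(P)>0,\\
V_+(P)\oplus\Lambda\ \text{ for some line }\Lambda\subset V_0(P)\oplus\mathbb R^2&\text{if }s(P)=0,\\
V_+(P)\oplus\Lambda_0&\text{if }s(P)<0.
\end{cases}$$

In all cases $\dim U=2\beta+1$.

The subspace $V_+\oplus V_0$ varies continuously on $\{s\ge0\}$, where $\lambda_{2\beta+1}\ge0>\lambda_{2\beta+2}$. Likewise $V_+$ varies continuously on $\{s\le0\}$, and $V_0$ is a line bundle on $\{s=0\}$. Thus $\widetilde G$ is the union of three compact sets:

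- the graph of $V_+\oplus V_0$ over $\{s\ge0\}$;
- the graph of $V_+\oplus\Lambda_0$ over $\{s\le0\}$;
- an $\mathbb{RP}^2$-bundle over $\{s=0\}$.

Being compact and semialgebraic, $\widetilde G$ is a finite polyhedron.

Every fiber of the projection $\pi:\widetilde G\to G_2$ is a point or $\mathbb{RP}^2$, and so has zero reduced cohomology over $R$. The Vietoris–Begle theorem [15, Theorem 6.9.15] says that a continuous surjection of compact Hausdorff spaces with acyclic fibers induces an isomorphism in Alexander–Spanier cohomology. For polyhedra this theory agrees with singular cohomology. Hence $\pi^*$ identifies $H^*(\widetilde G;R)$ with the ring (3.3.1).

*Step 2. Pontryagin classes.* Over $\widetilde G$, the subspaces $U$ and their orthogonal complements give a splitting

$$\pi^*\gamma^\perp\oplus\mathbb R^2=E'\oplus E'',\qquad\operatorname{rank}E'=2\beta+1,\quad\operatorname{rank}E''=2\alpha+1.$$

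Over $\mathbb Z[1/2]$, the Whitney formula gives

$$p(E')\,p(E'')=(1+t)^{-1}=1-t+\dots+(-t)^h=\prod_{\zeta^{h+1}=1,\ \zeta\ne1}(1+\zeta t).$$

The factors on the left have degrees at most $\beta$ and $\alpha$ in $t$. Since $\alpha+\beta=h$, no truncation occurs in their product. So they factor the polynomial on the right, and both degrees are attained.

Put $r=\min\{\alpha,\beta\}$, and let $E$ be a summand of rank $2r+1$. Then $1\le r\le h/2$ and

$$p(E)=\prod_{i=1}^r(1+\zeta_it),\qquad p_r(E)=\pm t^r,$$

where the $\zeta_i$ are roots of unity different from $1$.

*Step 3. Steenrod powers.* Let $\ell\in\{3,5\}$ and $b=(\ell-1)/2$. The total Steenrod power $\mathcal P$ modulo $\ell$ is a natural ring homomorphism which sends each class $y$ of degree two to $y+y^\ell$. By the splitting principle, the total Pontryagin class of a real bundle of rank $2r$ or $2r+1$ can be written as $\prod_{i=1}^r(1+y_i^2)$, and therefore

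$$\mathcal P(p_r)=p_r\prod_{i=1}^r(1+y_i^{2b})^2.$$

The product is to be expressed as an integer polynomial in $p_1,\dots,p_r$.

For $\gamma$, this formula gives $\mathcal P(t)=t(1+t^b)^2$. For $E$, it gives $\mathcal P(t^r)=t^rf_b(t)^2$, in the notation of Lemma 3.2. Comparing the two in $\mathbb F_\ell[t]/(t^{h+1})$, we find

$$f_b(t)^2\equiv(1+t^b)^{2r}\pmod{\ell,\ t^{h+1-r}}.$$

The sum $f_b(t)+(1+t^b)^r$ has constant term $2$ and is invertible in this truncated ring. Since $h+1-r\ge r+1$, we conclude that

$$f_b(t)\equiv(1+t^b)^r\pmod{\ell,\ t^{r+1}}.$$

By Lemma 3.2, the order of $\zeta_1$ is a power of $3$ and the order of $\zeta_1^2$ is a power of $5$. This forces $\zeta_1=1$, a contradiction. □

## 4. Proofs and Final Remarks

*Proof of Theorem 1.3.* By Lemma 2.3(a), it is enough to show that no $(d,e)$-pair exists. Suppose that one does.

First let $d,e\ge2$. Lemma 2.4 with $j=1$ and Proposition 3.1 show that $n$ is even. Thus $d+e$ is odd, and by Lemma 2.3(b) we may assume that $d=2\alpha$ and $e=2\beta+1$ with $\alpha,\beta\ge1$. Lemma 2.4 with $j=2$ now gives a field of type $(2\beta,2\alpha-1)$ over $G_2$. This contradicts Proposition 3.3.

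In the remaining case, Lemma 2.3(b),(c) let us assume that $d=1$ and $I\in L$. Here $n=e+2\ge3$. We use an eigenline bundle over a sphere, as in [10]. Take $Y$ and $T$ from Lemma 2.4 with $j=1$, and let $E_-$ be the negative line bundle of $T$.

We have $\lambda_{n-1}(Y(P))\ge\eta$, while $\langle Y(P)u,u\rangle<\eta/2$ for a unit vector $u\in E_-(P)$. So the least eigenvalue of $Y(P)$ is simple, and its eigenline $N(P)$ is not orthogonal to $u$. Orthogonal projection gives an isomorphism $E_-\cong N$. By Proposition 3.1, $w_1(N)=x$.

The matrix $Y(P)-\lambda_n(Y(P))I$ is a nonzero positive semidefinite element of $L$ with kernel $N(P)$. Rescaling it gives a continuous map from $G_1$ to the set of singular matrices in $\mathcal Y$. That set is the relative boundary of $\mathcal Y$, hence a sphere. All its elements have corank one, and $N$ is the pullback of their kernel bundle. On a sphere every class of positive degree has square zero. Hence $x^2=0$, which is false for $n\ge3$. □

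For the lower bounds we use two known facts. The first is the argument behind Connelly's super stability [5]. The second is a form of generic nondegeneracy; compare [1] and [2, Section 3].

**(4.1) Lemma.** *Let $Y\in L$ be positive semidefinite with kernel $U$, and suppose that every self-adjoint operator on $U$ is the compression of an element of $L$. If $X_0\ge0$ has range $U$, then $X_0$ is the only positive semidefinite matrix in $X_0+L^\perp$.*

*Proof.* Any such matrix $X$ satisfies $\langle X,Y\rangle=0$, so its range lies in $U$. Then $X-X_0$ is supported on $U$ and is orthogonal to all self-adjoint operators on $U$. □

Call a tuple $(Q_1,\dots,Q_k)$ *transversal* if, for every $z\ne0$, the compressions of the $Q_i$ to $U=\ker\sum z_iQ_i$ span the self-adjoint operators on $U$.

**(4.2) Lemma.** *The tuples which are not transversal lie in a proper algebraic subset of $(W_n)^k$.*

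*Proof.* The matrices of a given corank form a submanifold of $W_n$, whose tangent space at a matrix with kernel $U$ is $\{B:B_U=0\}$. So our condition says that $z\mapsto\sum z_iQ_i$ is transversal to all these submanifolds on $\mathbb R^k\setminus\{0\}$. As a function of the tuple and of $z\ne0$ together, this map is a submersion. By parametric transversality, the exceptional tuples have measure zero. They form a semialgebraic set, which therefore lies in a proper algebraic subset. □

*Proof of Theorem 1.4.* Take a linearly independent transversal tuple whose span $L$ contains a positive definite matrix. Then $L\ne W_n$. Since $\dim L\ge2$, the cone of positive semidefinite matrices in $L$ has a nonzero boundary point, so $\kappa(L)\ge1$. By Theorem 1.3, dimension $\kappa(L)$ suffices.

Choose a nonzero $Y\ge0$ in $L$ of corank $\kappa(L)$. Let $X_0$ be the orthogonal projection onto its kernel and put $a_i=\langle Q_i,X_0\rangle$. By Lemma 4.1, every solution of this solvable system has Gram matrix $X_0$, of rank $\kappa(L)$. □

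*Proof of Theorem 1.5.* Let $L$ be the span of $I,Q_1,\dots,Q_k$. If the conclusion of (2.1) holds for $L$ and $d$, then $\mathbf q(\mathbf S)$ is a linear image of $\{X\ge0:\operatorname{Tr}X=1\}$ and is convex.

Under (i) we have $\dim L\le\binom{d+2}2$, so the conclusion holds by [3], or by (4.3) below. Under (ii), every nonzero singular $Y\ge0$ in $L$ has the form $sI-\sum z_iQ_i$, where $z\ne0$ and $s$ is the largest eigenvalue of the sum. Hence $\kappa(L)\le d<n-1$. In particular $L\ne W_n$, and (2.1) applies. Both conditions survive small perturbations, since (ii) says that $\lambda_1>\lambda_{d+1}$ on the compact set $\|z\|=1$.

Conversely, suppose that both conditions fail. After a linear change of coordinates in $\mathbb R^k$, the top eigenspace of $Q_k$ contains a subspace $U$ of dimension $d+1$. Let $\Pi$ be the orthogonal projection onto $U$, and replace $Q_k$ by $Q_k+\varepsilon\Pi$ with a small $\varepsilon>0$. Now $\lambda_1(Q_k)I-Q_k$ is positive semidefinite with kernel $U$.

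Since $k\ge\binom{d+2}2$, an arbitrarily small perturbation of $Q_1,\dots,Q_{k-1}$ makes their compressions, together with the identity, span the self-adjoint operators on $U$. Apply Lemma 4.1 with $X_0=\Pi/(d+1)$. It shows that the point $(\langle Q_i,X_0\rangle)_{i=1}^k$ does not belong to the perturbed set $\mathbf q(\mathbf S)$. This point lies in the convex hull of that set, because $X_0$ is an average of projections of rank one. □

**(4.3) The Counting Bounds.** We derive the results of [2] and [3] from Theorem 1.3. Fix $d\ge1$ and $X_0\ge0$.

First let $L$ contain a positive definite matrix, let $k=\dim L\le\binom{d+2}2$, and let $n\ge d+2$. Approximate a basis of $L$ by a transversal tuple $(Q_i')$. Its span $L'$ is proper and, if the approximation is close enough, contains a positive definite matrix.

Suppose that $\sum z_iQ_i'$, with $z\ne0$, has a kernel $U$ of dimension $r$. Compression to $U$ maps $\mathbb R^k$ onto a space of dimension $\binom{r+1}2$ and annihilates $z$. Hence $\binom{r+1}2<k$, and $r\le d$. So $\kappa(L')\le d$, and (2.1) gives $X'\ge0$ of rank at most $d$ with $\langle Q_i',X'\rangle=\langle Q_i',X_0\rangle$.

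A fixed combination of the $Q_i'$ stays uniformly positive definite as the tuples converge, so the matrices $X'$ are bounded. A limit point solves the original system. This is the bound of [3].

Now let $Q_1,\dots,Q_k$ be arbitrary, with $k<\binom{d+2}2$. If $n\ge d+2$, adjoin $I$ and use the case just treated. If $n=d+1$, the affine space of symmetric solutions contains a line through $X_0$, and this line meets the boundary of the positive semidefinite cone. The case $n\le d$ is trivial. This proves (1.1.2).

**(4.4) Example. The Largest Number of Equations.** We adapt the band matrices of [2, Example 4.1]. Let $n\ge d+2$. Let $J$ have ones in the positions $|i-j|=d$ and zeros elsewhere, and put

$$L=\Big\{B+\frac{\operatorname{Tr}B}{4n}J:\ B\in W_n,\ B_{ij}=0\text{ for }|i-j|\ge d\Big\}.$$

This space has dimension $nd-\binom d2$ and contains the positive definite matrix $I+J/4$. A nonzero positive semidefinite element has $\operatorname{Tr}B>0$. Its upper right block of order $n-d$ is then triangular and invertible. Thus $\kappa(L)\le d$.

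Among linearly independent tuples with a positive definite combination, the condition $\kappa\le d$ is open, by compactness of the unit sphere of coefficients. So for every $k\le nd-\binom d2$, Theorem 1.3 gives dimension $d$ on a nonempty open set of $k$-tuples. For instance, with $k=2n-1$ it gives $d=2$, while (1.1.2) gives about $2\sqrt n$.

No larger $k$ is possible for independent equations. Their solvable right-hand sides fill a $k$-dimensional cone, while the matrices of rank at most $d$ form an algebraic set of dimension $nd-\binom d2$.

**(4.5) Example. A Space with No Suitable Translate.** Let $d\ge2$ and $n=2d$, and let $K$ be an orthogonal matrix with $K^2=-I$. Put

$$L=\mathbb RI+\{A\in W_n:\ KAK^t=-A\}.$$

This is a proper subspace of dimension $d^2+d+1>\binom{d+2}2$. Every matrix in the second summand has a spectrum symmetric about zero, so $\kappa(L)\le d$. Theorem 1.3 gives dimension $d$ for $L$ and for all nearby subspaces.

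The criterion of [2, Lemma 2.8] requires a matrix $F$ such that all elements of $F+L$ have rank at least $n-d=d$. There is no such $F$. Indeed, $\overline F=(F+KFK^t)/2$ commutes with $K$. It has an orthonormal eigenbasis $u_1,Ku_1,\dots,u_d,Ku_d$, with an eigenvalue $\theta_i$ on the $i$th pair and $\theta_1\ge\dots\ge\theta_d$. The matrix

$$Z=2\sum_{i<d}(\theta_i-\theta_d)\,u_iu_i^t$$

satisfies $\overline Z=\overline F-\theta_dI$. Hence $Z\in F+L$, although $Z$ is positive semidefinite of rank less than $d$.

Our argument also works over the complex numbers, where lines suffice.

**(4.6) Proposition.** *Statement (2.1) holds for proper real subspaces of the Hermitian $n\times n$ matrices that contain a positive definite matrix, with ranks and coranks taken over $\mathbb C$.*

*Proof.* Lemmas 2.3 and 2.4 carry over unchanged. Suppose that a $(d,e)$-pair exists; we may assume $d\le e$. With $j=1$ we get a complex splitting $\gamma^\perp=E_+\oplus E_-$ over $\mathbb{CP}^{n-1}$, of ranks $e$ and $d$.

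Put $x=c_1(\gamma)$. Factoring $c(\gamma^\perp)=1-x+\dots+(-x)^{n-1}$ shows that $c(E_-)=\prod_{i=1}^d(1+\zeta_ix)$, with distinct roots of unity $\zeta_i\ne1$. For $\ell\in\{2,3\}$ and $b=\ell-1$, the total Steenrod operation sends a Chern root $y$ to $y(1+y^b)$. Applying it to $c_d(E_-)=\pm x^d$ gives

$$f_b(x)\equiv(1+x^b)^d\pmod{\ell,\ x^{e+1}}.$$

By Lemma 3.2, the order of $\zeta_i$ is a power of $2$ and the order of $\zeta_i^2$ is a power of $3$. So every $\zeta_i$ equals $-1$, which forces $d=1$ and $c_1(E_-)=-x$. As in the proof of Theorem 1.3, with $I\in L$, the line bundle $E_-$ is pulled back from a sphere. Thus $x^2=0$, contrary to $n\ge3$. □

**(4.7) Limits of the Method.** Theorem 1.4 needs general position. For the space of diagonal matrices, $\kappa=n-1$, although dimension one suffices. The equations for the edge lengths of a graph have matrices of rank one, so Theorem 1.3 gives useful information about them only through approximation, as in (4.3). We do not claim a new bound for graphs.
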